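# A Converse to the Semidefinite Power Flow Insolvability Condition for Unbalanced Operation of Sparse Lossless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite margin of Molzahn, Lesieutre, and DeMarco is an upper bound on the loading at which the power flow equations are solvable. We prove a converse for three-phase networks in which each bus may divide its specified power unequally among the phases. The network is assumed lossless and inductive, with nonpositive reactive injections at PQ buses. An exact three-phase solution then exists at every loading up to the semidefinite margin divided by $O(K\Delta^8\log^3 n)$. Here $n$ is the number of buses, $\Delta$ is the maximum degree, and $K$ measures the distance from PQ buses to regulated buses. For bounded $K$ and $\Delta$ the factor is polylogarithmic, whereas balanced operation can fall short of the margin by a factor of order $n$. We also disprove both parts of the conjecture that attributes the duality gap to several solutions bifurcating close together.

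## I. Introduction

When a power flow solver fails to converge, the user needs to know whether a solution exists. Molzahn, Lesieutre, and DeMarco [1] gave a rigorous test based on the semidefinite relaxation of [2]. It produces a margin $\eta$ such that the injections cannot be scaled by more than $\eta$. The margin matched the observed loading limit of the IEEE 14-bus system and exceeded that of the 118-bus system. Two questions were left open. What does a large margin guarantee? What does a gap between the margin and the true limit represent? For the second, [1] conjectured that a gap reflects several pairs of solutions vanishing at nearly the same loading.

Subsequent work has answered the first question for special topologies. A convex relaxation decides solvability on radial networks with a uniform R/X ratio [3], whose solvability sets are convex [4]. Related exactness results cover lossless cycles [5] and networks whose cycles are triangles [6]. Sufficient conditions for solvability of general meshed networks include [7]–[9], but these come with no general comparison to the semidefinite margin. With operating limits, AC feasibility is strongly NP-hard [10].

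General rank reduction results do not supply a converse either. An optimal semidefinite solution exists with rank $O(\sqrt n)$ [11], [12], and the rank can also be bounded in terms of the topology [6]. Randomized rounding reaches lower rank [13], but it satisfies the constraints only approximately and requires positive semidefinite coefficient matrices. Power balance constraints are indefinite equalities.

This paper starts from the observation that rank two has a physical meaning. A three-wire network carries positive and negative sequence voltages, and their powers add. The test of [1] therefore excludes unbalanced solutions as well as balanced ones. We prove that it is nearly complete for this larger class: in lossless inductive networks with nonpositive reactive injections at PQ buses, it overestimates the three-phase loading limit by a factor of at most $O(K\Delta^8\log^3 n)$. The susceptances enter only through $K$, which equals one when all buses are regulated. The solutions constructed have small angles, small unbalance, and voltage magnitudes close to their no-load values.

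The result assumes that every bus can exchange power between phases, as a converter can within its hardware limits [14]. It does not assert that a balanced solution exists, and we show that the corresponding balanced statement is false. The constants are large, so the theorem describes scaling with network size and is not a numerical design rule.

Several ingredients have precedents. The distributed power flow controller [15] sends power through a second, orthogonal component of the line waveform. Our analysis combines Kirchhoff's spanning tree formula [16] with a factorization of the kind used in discrepancy theory [17]. The probabilistic step follows the pattern of $\ell_1$ subspace embedding arguments [18], [19], and the final iteration is that of Graves [20]. A different logarithmic estimate for electrical flows appears in [21]. The main new ingredient is the inequality of Lemma 3, which holds simultaneously for all electrical flows in a network.

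Section II states the equations. Section III proves that three-phase solutions exist, and Section IV derives the converse and the resulting margins. Section V gives examples showing that unbalance is needed. Section VI treats the conjecture of [1], and Section VII concludes.

## II. Power Flow Equations Overview

Consider a connected network of lossless inductive lines, without shunts, on buses $0,\dots,n-1$, where $n\ge2$. Bus 0 is the slack bus. The slack and PV buses are called *regulated*.

The zero injection voltage profile $V^0$ is real and positive. It equals the set point at each regulated bus and the susceptance-weighted average of the neighboring values at each PQ bus. We measure the voltage at bus $k$ in units of $V_k^0$. Let $b_{kl}=b_{lk}$ be the magnitude of the line susceptance multiplied by $V_k^0V_l^0$, with $b_{kl}=0$ if there is no line, and let $b_k=\sum_l b_{kl}$.

With specified injections $(P,Q)\ne0$ scaled by a *loading* $t\ge0$, the power flow equations are

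$$\sum_l b_{kl}\operatorname{Im}W_{kl}=tP_k,\qquad k\neq0, \tag{1a}$$

$$\sum_l b_{kl}\,(W_{kk}-\operatorname{Re}W_{kl})=tQ_k,\qquad k\in\mathcal{PQ}, \tag{1b}$$

$$W_{kk}=1,\qquad k\text{ regulated}. \tag{1c}$$

A *balanced solution* has $W_{kl}=V_k\overline{V_l}$.

Now regard the same network as a three-phase, three-wire system with transposed lines. Its positive and negative sequence networks are uncoupled and have equal admittances. In per unit, the total complex power at a bus is the sum of the two sequence powers, and the mean square of the three phase voltages is $|V_k^+|^2+|V_k^-|^2$. A *three-phase solution* meets the specified total powers and root mean square voltages, with the division among phases left free. It is therefore a solution of (1) with

$$W_{kl}=V_k^+\overline{V_l^+}+V_k^-\overline{V_l^-}. \tag{2}$$

Let $\eta_1$, $\eta_2$, and $\eta$ be the suprema of the loadings for which (1) has, respectively, a balanced solution, a three-phase solution, and a Hermitian solution $W\succeq0$. Then

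$$\eta_1\le\eta_2\le\eta. \tag{3}$$

The number $\eta$ is the power injection margin of [1]. Indeed, by homogeneity, $1/\eta$ is the least common value of $W_{kk}$ at the regulated buses for which (1a) and (1b) hold with $t=1$ and $W\succeq0$. The program in [1], written in squared voltages, is the dual of this minimization. The Jacobian at the zero injection profile is nonsingular, so the data for small $t$ lie in the interior of the image of the semidefinite cone. Such data are attained by a positive definite $W$, and strong duality follows.

Two network parameters will be used. The first is the maximum number $\Delta$ of neighbors of a bus. For the second, let $\Pi_{kl}=b_{kl}/b_k$ if $k$ is a PQ bus and $\Pi_{kl}=0$ otherwise, and put

$$K=\|(\mathbf I-\Pi)^{-1}\|_{\infty\to\infty}.$$

Thus $K-1$ is the largest expected number of steps that a random walk with weights $b_{kl}$ takes to reach a regulated bus.

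Finally, for line quantities $g_{kl}=-g_{lk}$, define $(\mathcal Dg)_k=\sum_l b_{kl}g_{kl}$ for $k\neq0$. Put

$$\|P\|_*=\min\{\|g\|_\infty:\mathcal Dg=P\},\qquad \rho=\max\Big\{\|P\|_*,\ \max_{k\in\mathcal{PQ}}\frac{|Q_k|}{b_k}\Big\}.$$

The norm $\|P\|_*$ is the least congestion with which $P$ can be routed through capacities $b_{kl}$ when the voltage law is ignored.

## III. Solution Existence Proof

Throughout, let

$$\ell=11200\,\Delta^5\ln^2 n .$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For a lossless inductive network as in Section II, suppose that*

$$0<\epsilon^2\le\frac{c}{K\ell^{3/2}}\qquad\text{and}\qquad \rho\le\frac{\epsilon^2}{4\sqrt\Delta}. \tag{4}$$

*Then (1) has a three-phase solution at $t=1$ that satisfies, at every bus,*

$$|V_k^-|\le\epsilon,\qquad |\arg V_k^+|\le\ell\epsilon^2,\qquad \big||V_k^+|-1\big|\le1/\ell .$$

The idea is to assign the negative sequence voltages random signs $x_k=\pm1$ and then perturb them in quadrature by amounts $y_k$. This creates line flows proportional to $y_kx_l-x_ky_l$. There is only one such control per bus, so the line flows cannot in general be prescribed individually. We show that the controls nevertheless realize every injection pattern of small congestion, once small positive sequence angles are added.

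By duality, this is an inequality for electrical flows. Subsections A and B prepare for that inequality, and Subsection C proves it. Subsection D restores the nonlinear terms.

### A. Factorization of the Distribution Factors

An *electrical flow* is a vector $f_{kl}=b_{kl}(\lambda_k-\lambda_l)$, where $\lambda$ is real and $\lambda_0=0$. Its sources are $s_k=\sum_lf_{kl}$ for $k\ne0$. Fix an orientation of each line, and count each line once in $\|f\|_1$. For any $g$,

$$\lambda^T\mathcal Dg=\sum_{\text{lines}}f_{kl}\,g_{kl}. \tag{5}$$

The flow is determined by its sources through $f=Ts$. The entry $T_{ei}$ is the flow on line $e$ caused by a unit transfer from bus $i$ to the slack bus.

**Lemma 1.** *There are Euclidean vectors $a_e$ and $\alpha_i$ with $T_{ei}=a_e^T\alpha_i$, $\|a_e\|\le1$, and $\|\alpha_i\|\le\gamma:=7\ln n$.*

*Proof.* Choose a spanning tree with probability proportional to the product of its weights $b_{kl}$. Kirchhoff's formula [16, Ch. 4] states that $T_{ei}$ is the expected signed indicator that the tree path from $i$ to 0 uses $e$.

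Fix a tree rooted at 0, and number its buses in depth-first order. The buses whose paths use a given tree line form an interval, and all these paths traverse the line in the same direction. Let $J=\lceil\log_2n\rceil+1$. Every interval is a disjoint union of at most $2J$ dyadic intervals, and every bus lies in $J$ dyadic intervals.

Use the dyadic intervals as coordinates. Assign to a tree line the signed indicator of its decomposition, and assign zero to all other lines. Assign to a bus the indicator of the dyadic intervals containing it. The inner products of these vectors are the signed path indicators. Their squared norms are at most $2J$ and $J$, respectively.

Now concatenate the vectors over all trees, multiplying each by the square root of the probability of its tree. The inner products become $T_{ei}$, and the norm bounds are unchanged. Rescaling completes the proof, since $\sqrt2J\le7\ln n$. ∎

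### B. Flows with Small Sources

Let $\mathcal K$ be the set of electrical flows with $\|f\|_1\le1$ and $\|s\|_1\le1/\ell$. The next lemma shows that random signs have little correlation with all these flows at once.

**Lemma 2.** *For any set $\mathcal F$ of lines and independent uniform signs $\xi_e$,*

$$\mathbb E\sup_{f\in\mathcal K}\sum_{e\in\mathcal F}\xi_ef_e\le\frac1{20\,\Delta^{5/2}} .$$

*Proof.* Let $U$ have columns $a_e$ for $e\in\mathcal F$. Put $\kappa=\gamma/\ell$ and $S=(\mathbf I+\kappa U^TU)^{-1}$. Since $f_{\mathcal F}=U^T\sum_is_i\alpha_i$, every $f\in\mathcal K$ satisfies

$$\begin{aligned}\xi^Tf_{\mathcal F}&=\big((\mathbf I-S)\xi\big)^Tf_{\mathcal F}+\sum_is_i\,\alpha_i^TUS\xi\\ &\le\|(\mathbf I-S)\xi\|_\infty+\frac1\ell\max_i|\alpha_i^TUS\xi| .\end{aligned} \tag{6}$$

Applying $z/(1+z)^2\le1/4$ to the eigenvalues of $\kappa U^TU$ gives

$$(\mathbf I-S)^2\preceq\frac\kappa4U^TU,\qquad \|US\|^2\le\frac1{4\kappa}.$$

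Hence each row of $\mathbf I-S$ has Euclidean norm at most $\sqrt\kappa/2$. Each row vector $\alpha_i^TUS$ has norm at most $\gamma/(2\sqrt\kappa)$.

The expected largest modulus of $N$ linear forms in independent signs, each with coefficient norm at most $r$, is at most $r\sqrt{2\ln 2N}$. Both maxima in (6) have $2N\le n^2$. The expectation of the right side of (6) is therefore at most

$$2\sqrt{\ln n}\left(\frac{\sqrt\kappa}2+\frac{\gamma}{2\ell\sqrt\kappa}\right)=2\sqrt{\frac{\gamma\ln n}{\ell}}=\frac1{20\,\Delta^{5/2}}. \qquad ∎$$

### C. Solution of the Linearized Equations

For $x\in\{\pm1\}^n$ and an electrical flow $f$, put $Y_k(f)=\sum_lf_{kl}x_l$ at every bus $k$.

**Lemma 3.** *Let $x$ be uniformly random. With probability at least $1/2$, every electrical flow satisfies*

$$\|f\|_1\le\sqrt\Delta\,\sum_k|Y_k(f)|+\ell\,\|s\|_1. \tag{7}$$

*Proof.* Khintchine's inequality, with the constant of [22], states that $\mathbb E|\sum_lz_lx_l|\ge\|z\|_2/\sqrt2$ for real $z$. Each $Y_k$ has at most $\Delta$ terms, and each line has two ends. Thus

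$$\sum_k\mathbb E|Y_k(f)|\ge\sqrt{2/\Delta}\;\|f\|_1. \tag{8}$$

We next bound the deviation

$$Z=\sup_{f\in\mathcal K}\sum_k\big(\mathbb E|Y_k(f)|-|Y_k(f)|\big),$$

which is nonnegative because $0\in\mathcal K$.

Color the buses greedily with at most $\Delta^2+1\le2\Delta^2$ colors, so that buses of the same color are neither adjacent nor share a neighbor. Within a color class $\mathcal C$, the functions $Y_k$ depend on disjoint sets of signs and are independent.

We use two standard inequalities [19, Chs. 4 and 6]. Symmetrization bounds the expected supremum of a centered sum of independent terms by twice the expected supremum of the same terms multiplied by new independent signs $\xi_k$. Contraction states that $\mathbb E\sup_z\sum_k\xi_k|z_k|\le\mathbb E\sup_z\sum_k\xi_kz_k$ over any bounded set of real vectors $z$. Together they give

$$\begin{aligned}\mathbb E\sup_{f\in\mathcal K}\sum_{k\in\mathcal C}\big(\mathbb E|Y_k|-|Y_k|\big)&\le2\,\mathbb E\sup_{f\in\mathcal K}\sum_{k\in\mathcal C}\xi_k|Y_k|\\ &\le2\,\mathbb E\sup_{f\in\mathcal K}\sum_{k\in\mathcal C}\sum_l\xi_kx_lf_{kl}.\end{aligned}$$

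In the last sum, each line and each $x_l$ occurs at most once. The products $\xi_kx_l$ are therefore independent uniform signs on distinct lines. By Lemma 2, the right side is at most $1/(10\Delta^{5/2})$.

Summing over the color classes gives $\mathbb EZ\le1/(5\sqrt\Delta)$. By Markov's inequality, $Z\le2/(5\sqrt\Delta)$ with probability at least $1/2$.

Fix such an $x$, and normalize a nonzero flow so that $\|f\|_1=1$. If $\|s\|_1>1/\ell$, then (7) is immediate. Otherwise $f\in\mathcal K$, and (8) gives $\sqrt\Delta\sum_k|Y_k|\ge\sqrt2-2/5>1$. ∎

From now on, fix signs $x$ satisfying (7).

**Lemma 4.** *Every vector $r$ of active injections can be written as $r=\mathcal Dg$ with*

$$g_{kl}=\psi_k-\psi_l+y_kx_l-x_ky_l,$$

*where $\psi_0=0$, $\|\psi\|_\infty\le\ell\|r\|_*$, and $\|y\|_\infty\le\sqrt\Delta\|r\|_*$.*

*Proof.* We may assume $\|r\|_*=1$. The vectors $\mathcal Dg$ obtained from admissible $\psi$ and $y$ form a compact convex set. By (5),

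$$\lambda^T\mathcal Dg=\sum_{k\ne0}\psi_ks_k+\sum_ky_kY_k(f).$$

The support function of this set at $\lambda$ is therefore the right side of (7). Equation (5) also gives $\lambda^Tr\le\|f\|_1$. By (7), no hyperplane separates $r$ from the set, so $r$ belongs to it. ∎

### D. Solution of the Nonlinear Equations

*Proof of Theorem 1.* Put

$$a=\frac{\epsilon}{\sqrt2},\qquad \tau=\frac{a^2\ell}{\sqrt\Delta},\qquad \mu=\epsilon^2+\tau^2.$$

For $c\le1$, the first condition in (4) gives

$$K\ell\mu\le K\ell\epsilon^2+K\ell^3\epsilon^4\le2c. \tag{9}$$

We seek a solution of the form

$$V_k^+=v_ke^{j\tau\phi_k},\qquad V_k^-=u_k=a(x_k+jy_k),$$

where $\phi_0=0$ and the real vector $\zeta=(\phi,y)$ satisfies $\|\zeta\|_\infty\le1$. Write $\theta_{kl}=\tau(\phi_k-\phi_l)$. All Lipschitz constants below refer to maximum norms.

*Voltage magnitudes.* Divide (1b) by $b_kv_k$. Equations (1b) and (1c) then become

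$$(\mathbf I-\Pi)(v-\mathbf 1)=F(v,\zeta). \tag{10}$$

At regulated buses, $F_k=\sqrt{1-|u_k|^2}-1$. At PQ buses,

$$F_k=\frac1{v_k}\Big[\frac{Q_k}{b_k}-\sum_l\Pi_{kl}\operatorname{Re}\big(u_k(\overline{u_k}-\overline{u_l})\big)\Big]-\sum_l\Pi_{kl}v_l(1-\cos\theta_{kl}).$$

Consider the box $\|v-\mathbf 1\|_\infty\le1/2$, $\|\zeta\|_\infty\le1$. We have $|Q_k|/b_k\le\epsilon^2$. The terms involving $u$, and their first derivatives, are $O(\epsilon^2)$. The terms involving $1-\cos\theta_{kl}$, and their first derivatives, are $O(\tau^2)$. Since each PQ row of $\Pi$ sums to one, there is an absolute constant $C_1$ such that $C_1\mu$ bounds both $\|F\|_\infty$ and the Lipschitz constant of $F$ on this box.

By (9), a sufficiently small absolute $c$ ensures that $C_1K\mu\le1/\ell$. The map $v\mapsto\mathbf 1+(\mathbf I-\Pi)^{-1}F(v,\zeta)$ is then a contraction of $\{\|v-\mathbf 1\|_\infty\le1/2\}$ into itself. Its fixed point $v(\zeta)$ solves (10) and satisfies

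$$\|v(\zeta)-\mathbf 1\|_\infty\le C_1K\mu,\qquad \operatorname{Lip}(v)\le2C_1K\mu. \tag{11}$$

*Active power.* With $v=v(\zeta)$, equation (2) gives

$$\operatorname{Im}W_{kl}=\tau(\phi_k-\phi_l)+a^2(y_kx_l-x_ky_l)+N_{kl}(\zeta),$$

where

$$N_{kl}(\zeta)=(v_kv_l-1)\sin\theta_{kl}+(\sin\theta_{kl}-\theta_{kl}).$$

Clearly $N(0)=0$. By (11), the first term of $N_{kl}$ has Lipschitz constant $O(K\mu\tau)$. The second has Lipschitz constant $O(\tau^3)$, and $\tau^2\le K\mu$. After decreasing $c$ once more, (9) gives

$$\operatorname{Lip}(N)\le\frac{\tau}{2\ell}. \tag{12}$$

Equation (1a) now reads $\mathcal M\zeta+\mathcal DN(\zeta)=P$, where $\mathcal M$ is the linear part. Since $\sqrt\Delta/a^2=\ell/\tau$, Lemma 4 shows that for every $r$ the equation $\mathcal M\zeta'=r$ has a solution with

$$\|\zeta'\|_\infty\le(\ell/\tau)\|r\|_* . \tag{13}$$

Start from $\zeta^0=0$. Given $\zeta^i$, let $r^i=P-\mathcal M\zeta^i-\mathcal DN(\zeta^i)$ be the mismatch. Choose the step $\zeta^{i+1}-\zeta^i$ by (13) with $r=r^i$. Then

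$$r^{i+1}=\mathcal D\big(N(\zeta^i)-N(\zeta^{i+1})\big),$$

so (12) and (13) give $\|r^{i+1}\|_*\le\|r^i\|_*/2$ while the iterates remain in the unit cube.

By (4), $\|r^0\|_*\le\tau/(2\ell)$. Inductively, step $i$ has norm at most $2^{-i-1}$. The iterates therefore remain in the unit cube and converge to an exact solution of (1a). The asserted voltage bounds follow from $\|\zeta\|_\infty\le1$ and (11). ∎

The proof is constructive. One sign pattern serves for all injections satisfying (4). Each step (13) is a linear program, and each step at least halves the mismatch.

## IV. Converse of the Insolvability Condition

### A. Condition Description

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a lossless inductive network with $Q_k\le0$ at every PQ bus, and let*

$$\Gamma=CK\Delta^8\ln^3n .$$

*Then (1) has a three-phase solution at every loading $0\le t\le\eta/\Gamma$, and it has none at any loading $t>\eta$.*

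*Proof.* The second assertion is (3). For the first, let $W\succeq0$ satisfy (1) at some loading $t$. Since $2\operatorname{Re}W_{kl}\le W_{kk}+W_{ll}$, equation (1b) gives

$$\sum_lb_{kl}(W_{kk}-W_{ll})\le2tQ_k\le0,\qquad k\in\mathcal{PQ}.$$

The maximum principle and (1c) imply $W_{kk}\le1$ at every bus. Hence $|W_{kl}|\le1$. Equation (1a) now gives $t\|P\|_*\le1$, and (1b) gives $t|Q_k|\le b_k$. Thus $\eta\rho\le1$.

Take $\epsilon^2=c/(K\ell^{3/2})$ and $\Gamma=4\sqrt\Delta/\epsilon^2$, which has the stated form. For $t\le\eta/\Gamma$ we have $t\rho\le\epsilon^2/(4\sqrt\Delta)$. Theorem 1 therefore applies to the injections $(tP,tQ)$. ∎

### B. Power Injection and Controlled Voltage Margins

Under the assumptions of Theorem 2, the power injection margin is a two-sided estimate:

$$\eta/\Gamma\le\eta_2\le\eta .$$

Equivalently, the semidefinite program has a feasible point of rank at most two, satisfying every equality exactly, whose loading is within the factor $\Gamma$ of optimal. It follows that

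$$\frac{\eta_2}{\eta_1}\le\frac{\eta}{\eta_1}\le\Gamma\,\frac{\eta_2}{\eta_1}. \tag{14}$$

Up to the factor $\Gamma$, the duality gap thus measures the capacity gained by allowing unbalance.

There is a corresponding statement for voltages. Multiplying all controlled voltages by $\beta$ is equivalent to dividing the loading by $\beta^2$. Let $\underline V_{slack}^{min}$ be the lower bound on the slack voltage computed in [1]. No three-phase solution exists below this voltage, and one exists at every slack voltage of at least $\sqrt\Gamma\,\underline V_{slack}^{min}$.

## V. Example Networks

We now show that Theorem 2 fails for balanced solutions, and that the order $\epsilon^2$ in Theorem 1 cannot be improved. In this section and the next, all buses are regulated, so $K=1$.

### A. Cascades

Given weights $w_{kl}\ge0$ for $l<k$ and numbers $p_k>0$, define a *cascade* by

$$b_{kl}=\omega^kw_{kl},\qquad P_k=\omega^kp_k,$$

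where $\omega>0$ is small. After division by $\omega^k$, the balanced equation at bus $k$ is

$$\sum_{l<k}w_{kl}\sin(\theta_k-\theta_l)+O(\omega)=tp_k. \tag{15}$$

For fixed weights, the error term and its angle derivatives tend to zero uniformly with $\omega$.

**Lemma 5.** *Suppose that $p_k\le M\sum_{l<k}w_{kl}$ for all $k\ge1$, and that the lines can be oriented with at most four leaving each bus. For small $\omega$, we have $\|P\|_*\le M+1$ and $\eta\ge1/(4M+4)$.*

*Proof.* Working backward from the last bus, send each bus's injection, together with the flow it has received, to its earlier neighbors in proportion to $w_{kl}$. This routing has congestion at most $M+O(\omega)$.

For the second claim, let $\|g\|_\infty\le1/4$. With $e_k$ the standard basis vectors, set

$$z_k=\frac{e_k}{\sqrt2}+j\sqrt2\sum_{l:\,k\to l}g_{kl}e_l,\qquad W_{kl}=z_k^T\overline{z_l}.$$

Then $W\succeq0$, $W_{kk}\le1$, and $\operatorname{Im}W_{kl}=g_{kl}$ on every line. Raising the diagonal entries to one shows that $\eta\ge1/(4\|P\|_*)$. ∎

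Both cascades used below begin with a *chain* on buses $0,\dots,N$. Its data are $w_{1,0}=2$, $w_{k,k-1}=w_{k,k-2}=1$ for $2\le k\le N$, and $p_k=2$. With $d_k=\theta_k-\theta_{k-1}$ and $d_0=0$, its equations at $\omega=0$ are

$$2\cos(d_{k-1}/2)\,\sin(d_k+d_{k-1}/2)=2t,\qquad1\le k\le N. \tag{16}$$

**Lemma 6.** *Let $0<t\le1/4$, and suppose that each equation (16) holds with error at most $t/50$. Then, modulo $2\pi$, we have $0.4t\le d_k\le1.1t$ for $1\le k<N$. Either $d_N$ obeys the same bounds or $|\cos(d_N/2)|\le0.8t$.*

*Proof.* Assume inductively that $0\le d_{k-1}\le1.1t$. Then $\cos(d_{k-1}/2)\ge0.99$. Hence $\sin(d_k+d_{k-1}/2)=\sin\beta$ for some $\beta\in[0.99t,1.04t]$.

One possibility is $d_k=\beta-d_{k-1}/2$, which obeys the stated bounds. The other is $d_k=\pi-\beta-d_{k-1}/2$, which gives $|\cos(d_k/2)|\le0.8t$. For $k<N$ this is impossible, because equation $k+1$ requires $|\cos(d_k/2)|\ge0.99t$. ∎

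### B. The Need for Unbalance

**Theorem 3.** *For every $m\ge1$ there are a lossless inductive network with $n=3m+2$ regulated buses and $\Delta\le5$, and injections with $\rho\le6$ and $\eta\ge1/24$, such that every three-phase solution with $\max_k|V_k^-|\le\epsilon$ has loading*

$$t<\max\{400\epsilon^2,\ 4/m\}.$$

*In particular, $\eta_1\le4/m$.*

*Proof.* Take the chain with $N=2m+1$. For $i=1,\dots,m$, append a bus with $p=10$, joined with unit weights to buses $m-i$ and $m+i$. The maximum degree is at most five. Lemma 5 applies with $M=5$.

Suppose that a solution violates the stated bound. Each appended bus has only two lines, so $10t\le2$. Let $\theta_k=\arg V_k^+$. By (1c) and (2),

$$|\operatorname{Im}W_{kl}-\sin(\theta_k-\theta_l)|\le2\epsilon^2 .$$

These angles therefore satisfy the $\omega=0$ equations (15) with error at most $4\epsilon^2+O(\omega)$. For $\omega$ small enough, depending only on $m$, this error is at most $t/50$.

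By Lemma 6, the differences $\Theta_i=\theta_{m+i}-\theta_{m-i}$ start at $\Theta_0=0$ and increase in steps between $0.8t$ and $2.2t$. Since $\Theta_m\ge0.8mt>\pi$, some $i\ge1$ has $|\Theta_i-\pi|\le1.1t$.

At the corresponding appended bus, the sum in (15) is at most $2|\cos(\Theta_i/2)|\le1.1t$. It cannot be within $t/50$ of $10t$, which is a contradiction. ∎

For these networks, $\eta_1=O(1/n)$, while Theorem 2 gives $\eta_2=\Omega(1/\log^3n)$. Moreover, for $1/n\le\epsilon^2\le c/\ell^{3/2}$, Theorems 1 and 3 show that the largest loading attainable with negative sequence voltages at most $\epsilon$ is $\Theta(\epsilon^2)$.

## VI. Duality Gap and Bifurcations

Let $\mathbf A$ be the real $2n\times2n$ matrix at an optimal solution of the dual program in [1]. It represents a Hermitian matrix $A$ and has twice its nullity. Complementary slackness gives $AW=0$ for an optimal $W$. Hence, if $\mathbf A$ has nullity at most two, then $W$ has rank one and $\eta=\eta_1$.

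Section VI of the arXiv version of [1] makes a two-part conjecture about balanced solutions.

1. If the last two solutions merge far from every other bifurcation, then $\mathbf A$ has nullity at most two.
2. If further solutions bifurcate at or near the same controlled voltage, then the nullity exceeds two.

By homogeneity, we may measure these separations in loading instead of voltage. Both parts fail for every fixed relative threshold defining "far" and "near."

**Theorem 4.** *The following hold among lossless inductive networks with all buses regulated.*

*(a) For every $R>1$ there are a network and injections with exactly two balanced solutions at each loading in $[\eta_1/R,\eta_1)$. These solutions are nonsingular and merge in a nondegenerate fold at $\eta_1$. Nevertheless $\eta\ge R\eta_1$, so $\mathbf A$ has nullity greater than two.*

*(b) There are three-bus networks whose last two bifurcation loadings have ratio arbitrarily close to one, and for which $\mathbf A$ has nullity two.*

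*Proof of (a).* Put $\delta=1/(11R)$ and $t_0=\delta/(6R)$. Take the chain with $N=2m+1$, where $m$ will be large. Append a bus $N+1$ with $p=10$. Give it weight $2^{-m}\binom mi$ to bus $m+i$ for $0\le i\le m$, and an additional weight $\delta$ to each of buses $N-1$ and $N$.

Its total weight is less than two, so every solution has $t<1/5$. Orient its lines toward it, and orient the chain lines toward earlier buses. Lemma 5 with $M=10$ gives $\eta\ge1/44$.

We first analyze (15) with $\omega=0$ and $t\in[t_0,1/4]$. By Lemma 6, the increments with $k<N$ are uniquely determined by

$$d_k=G(d_{k-1},t),\qquad G(d,t)=\arcsin\frac{t}{\cos(d/2)}-\frac d2. \tag{17}$$

The map $G(\cdot,t)$ sends $[0,1.1t]$ into itself. On this interval, $|\partial_dG|\le1/2$ and $|\partial_tG|\le1.1$. Thus $d_k$ converges exponentially to a fixed point $d(t)\ge0.4t$.

Differentiating (17) shows that $|d_k'|\le2.2$ and that the derivatives also converge exponentially. Consequently, for some $C^1$ function $\vartheta$,

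$$\theta_k(t)=k\,d(t)+\vartheta(t)+r_k(t),$$

where $r_k$ is exponentially small in $k$ in the norm of $C^1[t_0,1/4]$.

The equation at the last bus is $\operatorname{Im}(e^{j\theta_{N+1}}\overline h)=10t$, where

$$h=h_0+\delta\big(e^{j\theta_{N-1}}+e^{j\theta_N}\big),\qquad h_0=2^{-m}\sum_{i=0}^m\binom mie^{j\theta_{m+i}} .$$

By the binomial theorem, $h_0$ equals $e^{j(3md/2+\vartheta)}\cos^m(d/2)$ up to an exponentially small error in $C^1$. Since $0.4t_0\le d\le0.275$, the function $h_0$ is itself exponentially small in $m$ in the $C^1$ norm.

If $d_N$ takes the second alternative of Lemma 6, then $|h|\le|h_0|+1.6\delta t<10t$ for large $m$. The last equation then has no solution. Hence $d_N$ is also given by (17).

The derivatives of the angles are $O(m)$. It follows that

$$|h(t)|=2\delta\cos(d_N/2)+o(1)$$

in $C^1$ as $m\to\infty$. For large $m$, the derivative of $|h|$ has modulus less than one. The function $|h(t)|-10t$ therefore has exactly one zero $t^*$, and $\delta/6<t^*<\delta/4$. Fix such an $m$.

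With $\varphi=\theta_{N+1}-\arg h(t)$, the last equation becomes

$$|h(t)|\sin\varphi=10t. \tag{18}$$

It has two simple solutions for $t_0\le t<t^*$, a nondegenerate fold at $t^*$, and no solution for $t>t^*$.

It remains to pass to $\omega>0$. By compactness of the angle torus and of $[t_0,1/4]$, every solution for small $\omega$ lies near one of those just described. There the Jacobian of the $\omega=0$ chain equations is triangular with nonzero diagonal. The implicit function theorem therefore expresses $\theta_1,\dots,\theta_N$ uniquely in terms of $(\theta_{N+1},t,\omega)$.

What remains is a $C^2$-small perturbation of the scalar equation (18). It again has two simple branches ending in a single nondegenerate fold, at a loading $\eta_1\in(\delta/6,\delta/4)$. Finally, $\eta_1/R>t_0$ and $R\eta_1<1/44\le\eta$. ∎

*Proof of (b).* Take $b_{01}=1$, $b_{02}=b_{12}=\omega$, $P_1=1$, and $P_2=0$. The equation at bus 2 is

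$$\cos(\theta_1/2)\sin(\theta_2-\theta_1/2)=0 .$$

The case $\theta_1=\pi$ requires $t\le\omega$. At larger loadings, the solutions lie on the two curves

$$t=\sin\theta_1\pm\omega\sin(\theta_1/2).$$

Their folds occur at $t=1\pm\omega/\sqrt2+O(\omega^2)$.

Up to a common real factor, the off-diagonal entries of $A$ are $jb_{kl}(\lambda_k-\lambda_l)$, with real multipliers and $\lambda_0=0$. The dual value is positive, so $\lambda_1\ne0$.

Suppose that $A$ had rank at most one. Then $A_{01}A_{12}A_{20}=A_{00}A_{11}A_{22}$. The left side is imaginary and the right side is real, so some diagonal entry vanishes. Since $A\succeq0$, its entire row vanishes. This makes all three multipliers equal, a contradiction.

Thus $A$ has rank at least two. It is singular because $AW=0$, so $\mathbf A$ has nullity two. ∎

## VII. Conclusion and Future Work

For lossless inductive networks with nonpositive reactive injections at PQ buses, the semidefinite margin determines the unbalanced three-phase loading limit within a factor $O(K\Delta^8\log^3n)$. No such bound holds for balanced operation, even with $K=1$ and $\Delta\le5$. The duality gap is not determined by how closely the last bifurcations are spaced. Under the stated assumptions, (14) instead identifies it, up to that factor, with the capacity made available by unbalance.

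Several questions remain open. We do not know whether the logarithmic factor is necessary, or whether the dependence on $\Delta$ and $K$ can be removed. The proof also does not cover resistive lines, where the losses caused by negative sequence currents must themselves be supplied through the network. Finally, we have established existence of steady states only. Converter controls that hold a network at these states, within current and ripple limits, require separate study.
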